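\documentclass[11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\setlist{leftmargin=*,topsep=0.2em,itemsep=0.1em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Err}{\mathcal E}
\newcommand{\Reg}{\mathcal R}

\title{Sharp regret bounds for uncertainty-gated block selection\\[0.3em]
\large Routing without a spacing floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty-gated block-sparse attention gives extra key blocks to the query tiles whose top-$k$ cutoff margin is smallest. The known regret bound for this router \citep{rossi} assumes separated scores and comparable score spreads, and it is trivial in the noise-dominated regime where the router is run. We replace it by a sharp bound. With secondary spacings of at least $d$ noise standard deviations, the remainder improves from about $2e^{-d^2/4}$ to $(1+o(1))\frac{3\sqrt3}{2\pi d^2}e^{-d^2/3}$, which is optimal including the constant. We then remove both assumptions by changing the trigger. Among routers that read $L$ fixed order statistics of the $n$ block scores and know the noise scale to relative error $\eta$, the minimax regret has order
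$\min\{1,\,(\log n+\sqrt{\log n}\,\log_+(k/L))/L+\eta\log n\}$,
for fixed trigger fraction and expansion factor $\rho$, $\log n\le k\le n/(2\rho)$ and $L\le\sqrt n$. A router reading geometrically spaced ranks attains this rate. At the published operating point, with known noise scale, $32$ additional order statistics lower the certified regret from $40$ to $3.5$ percentage points on every input.
\end{abstract}

\section{Introduction}

A block-sparse attention layer scores $n$ key blocks for each query tile and attends to the best $k$. The scores are only estimates of relevance, so an important block can fall below the cut. \citet{rossi} proposed to give a fraction $q$ of the tiles $\rho k$ blocks, choosing the tiles with the smallest normalised cutoff margin $\sigma$. The main theorem of that paper, its Proposition~1, bounds the regret of this $\sigma$-router against the best choice of the same number of tiles.

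That bound is informative when all score spacings away from the cutoff are large compared with the noise. The measurements in the same paper show the opposite situation, with many ties and gaps far below the noise level. There the bound gives only the trivial value $\min(q,1-q)$, and a better treatment of this regime is left open.

\textbf{This paper.} We determine the worst-case regret of the $\sigma$-router, up to an explicit remainder. We then determine, up to constants, how many order statistics and how accurate a noise estimate any router needs when nothing is assumed about the scores.

\textbf{The trigger has to change.} Without a spacing floor, the $\sigma$-router can incur essentially the full trivial regret. The benefit of expanding a tile depends on \emph{how many} blocks compete near the cutoff, and one gap does not measure this. These counts are needed only to small relative error, so a few geometrically spaced ranks are enough.

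\textbf{Contributions.}
\begin{enumerate}
\item A bound for the $\sigma$-router, under the original hypotheses, that is never worse than the original bound and has a matching lower bound (Theorem~\ref{thm:sigma}).
\item A \emph{ladder router} with small regret on all score arrays, and a proof that its rate is minimax optimal (Theorem~\ref{thm:minimax}).
\item A variant with the asymptotically optimal constant $1/e$, which is numerically useful at practical sizes (Proposition~\ref{prop:prefix}).
\item A corresponding regret bound for attention-output error (Proposition~\ref{prop:output}).
\end{enumerate}

\section{Background and related work}

\subsection{Setting and policies}

We use the model of \citet[Appendix~D]{rossi}, counting ranks from $1$. There are $T$ tiles and $n$ blocks, and $2\le k<m=\rho k<n$. Within a tile, label the blocks so that $s_1\ge\dots\ge s_n$. Given the scores, the relevances are
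\[
\mu_i=s_i+\tau Z_i,\qquad Z_i\stackrel{\rm iid}{\sim}\mathcal N(0,1).
\]
Let $S^*$ be the set of the $k$ most relevant blocks. The identification error of $[j]=\{1,\dots,j\}$ and the expansion value are
\[
\Err_j(s)=\PP(S^*\not\subseteq[j]),\qquad V(s)=V_\tau(s)=\Err_k(s)-\Err_m(s).
\]
Write $V_t$ for the value of tile $t$. A router triggers a set $E$ of $K=\lceil qT\rceil$ tiles, where $1\le K<T$. Its regret is
\[
\Reg=\frac1T\Bigl[\max_{|E'|=K}\sum_{t\in E'}V_t-\sum_{t\in E}V_t\Bigr].
\]
Put $D=\min(K,T-K)$ and $\kappa=D/T$. Trivially $\Reg\le\kappa$, and $\kappa=\min(q,1-q)$ when $qT$ is an integer. We write $\Phi,\phi$ for the standard normal distribution function and density, $\bar V(x)=\Phi(-x/\sqrt2)$, and $\log_+=\max(\log,0)$. Logarithms are natural.

\subsection{The existing bound}

Tile $t$ has gap $g_t=s_{t,k}-s_{t,k+1}$, spread $r_t=s_{t,1}-s_{t,k+1}$ and margin $\sigma_t=g_t/r_t$. The $\sigma$-router triggers the $K$ tiles of smallest margin. Its analysis uses two assumptions.
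\begin{itemize}[leftmargin=3em]
\item[\textbf{(A1)}] $s_{t,j}-s_{t,j+1}\ge d\tau$ for all $t$ and all $j\ne k$, where $d\ge0$.
\item[\textbf{(A2)}] $|r_t/\bar r-1|\le\beta<1$ for all $t$, where $\bar r>0$ is the mean spread.
\end{itemize}
The \emph{boundary scale} is $\gamma=\bar r\max_{t\in E}\sigma_t$. Set $x_\pm=(1\pm\beta)\gamma/\tau$ and
\[
\chi=\sum_{j\ge1}(j+1)e^{-j^2d^2/4},\qquad \bar\varepsilon=\chi+(1+\chi)e^{-(m-k)^2d^2/4}.
\]
With its prefactor written as $\kappa$, Proposition~1 of \citet{rossi} reads
\begin{equation}\label{eq:old}
\Reg\le\kappa C_q,\qquad
C_q=\min\Bigl\{1,\ \frac{1+\bar\varepsilon}2,\ \frac{x_+-x_-}{\sqrt2}\,\phi\Bigl(\frac{x_-}{\sqrt2}\Bigr)+\bar\varepsilon\Bigr\}.
\end{equation}
To our knowledge this is the best previous bound for the problem.

\subsection{The surrounding landscape}

\begin{itemize}
\item \textbf{Deferral and allocation.} \citet{jitkrittum} show that confidence-based deferral can fail because it ignores whether the expensive option succeeds. The same mechanism appears in Theorem~\ref{thm:sigma}(c). \citet[Theorem~4]{saliencro} bound allocation regret by an assumed uniform error in the estimated values. Observation~\ref{obs:transfer}(i) is a version of that standard step.
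\item \textbf{Sparse-attention certificates.} \citet{li} give a deterministic margin condition for stability of a top-$k$ set. \citet{tian} and \citet{zhang} relate output error to dropped softmax mass, a relation we use in Proposition~\ref{prop:output}.
\item \textbf{Ranking and selection.} The probability of correctly selecting among Gaussian populations goes back to \citet{bechhofer}. \citet{zuk} study the overlap of noisy and true top lists.
\item \textbf{Geometric summaries.} Geometric partitions for monotone functions are due to \citet{birge}; see also the coresets for sums of \citet{harpeled}. Lemma~\ref{lem:ladder}(i) is this idea.
\end{itemize}
Preserving sums is enough to control a maximum. The value $V$ also depends on a $k$-th largest relevance. Controlling that variable (Lemma~\ref{lem:levy}), and showing that the resulting extra factor $\sqrt{\log n}$ is necessary, are the main technical steps here.

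\section{Method}\label{sec:method}

An \emph{$L$-rank router} fixes a set $J\subseteq[n]$ of at most $L$ ranks in advance. It sees $(s_{t,j})_{t\le T,\,j\in J}$ and a noise estimate $\hat\tau$, and chooses $K$ tiles, possibly at random. The $\sigma$-router is a $3$-rank router with $J=\{1,k,k+1\}$.

\subsection{Step 1: read three ladders}

For integers $N,h,l\ge1$, set
\[
R=\max(1,N/h)^{1/l},\qquad j_i=i\quad(i\le h),\qquad j_{i+1}=\lfloor Rj_i\rfloor+1\quad(i\ge h).
\]
The terms $j_i\le N$ are the \emph{rungs} of the $(h,l)$-ladder on $N$ positions, and $R$ is its \emph{ratio}. There are at most $h+l-1$ rungs, because $j_{h+l}>R^lh\ge N$. By construction,
\begin{equation}\label{eq:rung}
\text{every }c\in[N]\text{ has a rung }j\text{ with }j\le c\le Rj.
\end{equation}
Split the ranks into three groups, each listed moving away from the cutoff:
\[
G_1=(k,k-1,\dots,1),\qquad G_2=(k+1,\dots,m),\qquad G_3=(m+1,\dots,n).
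\]
For $L\ge6$, put $h=\lfloor L/6\rfloor$ and read the $(h,h)$-ladder of each group.

\subsection{Step 2: round away from the cutoff}

Give each position the score of the first rung at or after it in its group. Positions after the last rung get $+\infty$ in $G_1$ and $-\infty$ in $G_2$ and $G_3$. Call the result $\tilde s$. Blocks keep their labels, so $V(\tilde s)$ is defined as before. Rounding can only raise the scores in $[k]$ and lower the others.

\subsection{Step 3: trigger on the rounded value}

The \emph{ladder router} triggers the $K$ tiles with largest $V_{\hat\tau}(\tilde s_t)$. The \emph{prefix router} does the same, but reads all of $[m]$ and the $(1,l)$-ladder of $G_3$. The implementation of \citet{rossi} already sorts the top $m$ scores, so this variant needs at most $l$ further order statistics.

\paragraph{Cost accounting.} The rounded value is the probability of $\{S^*\subseteq[m],\,S^*\ne[k]\}$ and can be simulated. The maximum of $c$ standard normals has the law of $\Phi^{-1}(U^{1/c})$ with $U$ uniform. Once the ranks are read, one draw therefore takes $O(m+L)$ operations and quantile evaluations. Using $B$ draws per tile adds at most $1/(2\sqrt B)$, in expectation, to the regret bounds for these two routers (Appendix~\ref{app:transfer}).

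\section{Results}

\subsection{The worst case of the cutoff margin}

Let $(Z_i)_{i\ge0}$ and $(Z'_j)_{j\ge0}$ be independent standard normals, and define
\[
A_{ij}(x)=\{Z'_j-Z_i>x+(i+j)d\},\qquad U_d(x)=\PP\Bigl(\bigcup_{i,j\ge0}A_{ij}(x)\Bigr).
\]
For $d>0$ also define
\[
\delta(d)=\frac{3\sqrt3}{2\pi d^2}e^{-d^2/3}+\sum_{j\ge2}(j+1)\bar V(jd).
\]
The sum is $O(e^{-d^2})$ as $d\to\infty$.

\begin{theorem}[sharp regret of the $\sigma$-router]\label{thm:sigma}
Let $C^\sharp=U_d(x_-)-\bigl[\bar V(x_+)-U_d((m-k)d)\bigr]_+$.
\begin{enumerate}[label=(\alph*)]
\item Under (A1) and (A2), $\Reg\le\kappa C^\sharp$. Moreover $C^\sharp\le C_q$, and for $d>0$,
\[
C^\sharp\le\bar V(x_-)-\bar V(x_+)+\delta(d)+U_d((m-k)d).
\]
\item Let $\rho\ge2$, and fix any $d,\gamma\ge0$ and $\beta\in[0,1)$. The supremum of $\Reg$ over arrays satisfying (A1) and (A2) with boundary scale $\gamma$ is at least
\[
\kappa\bigl[C^\sharp-3U_d((k-1)d)\bigr].
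\]
For $\gamma=0$ and $k\ge3$, it equals $(1+o(1))\,\kappa\,\frac{3\sqrt3}{2\pi d^2}e^{-d^2/3}$ as $d\to\infty$.
\item If $\rho\ge2$, $n\ge2m$ and $d=\gamma=0$, that supremum is at least $\kappa(1-2^{2-k})$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering\small
\caption{Remainder terms at $k=33$ and $\rho=2$, evaluated from the formulas to two significant figures.}\label{tab:rem}
\begin{tabular}{lcccc}
\toprule
 & $d=2$ & $d=3$ & $d=4$ & $d=6$\\
\midrule
$\bar\varepsilon$ in \eqref{eq:old} & $0.79$ & $0.21$ & $0.037$ & $2.5\cdot10^{-4}$\\
$\delta(d)+U_d((m-k)d)$ & $0.062$ & $0.0046$ & $2.5\cdot10^{-4}$ & $1.4\cdot10^{-7}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Read.} The correct exponent is $1/3$, and the gain is already large at moderate $d$ (Table~\ref{tab:rem}). For each fixed $d>0$, the upper and lower bounds differ by a term that decays like a Gaussian tail in $k$. Part (c) shows that no analysis can give a useful worst-case guarantee for this router at $d=0$.

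\subsection{Minimax regret with no assumption on the scores}

\begin{theorem}[optimal routing from $L$ ranks]\label{thm:minimax}
Fix $\rho\ge2$. There are constants $c,C,n_0>0$, depending only on $\rho$, with the following properties. Let $0\le\eta\le1/2$ and
\[
\Gamma=\min\Bigl\{1,\ \frac{\log n+\sqrt{\log n}\,\log_+(k/L)}{L}+\eta\log n\Bigr\}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $6\le L\le n$ and $|\hat\tau/\tau-1|\le\eta$, the ladder router has $\Reg\le C\kappa\Gamma$ on every score array.
\item If in addition $\hat\tau=\tau$ and (A1) holds, it has $\Reg\le4\kappa\,U_d(\lfloor L/6\rfloor d)$.
\item Suppose $n\ge n_0$, $\log n\le k\le n/(2\rho)$ and $1\le L\le\sqrt n$. For every $L$-rank router there are a score array and a pair $(\tau,\hat\tau)$ with $|\hat\tau/\tau-1|\le\eta$ on which $\EE\Reg\ge c\kappa\Gamma$.
\end{enumerate}
\end{theorem}

\textbf{Read.} Three consequences follow.

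\emph{(i) Polylogarithmically many ranks suffice.} In the range of part (c), regret $o(\kappa)$ is achievable exactly when $L\gg\log n+\sqrt{\log n}\log k$ and $\eta\log n\to0$. If $k$ is a power of $n$, the threshold for $L$ is $(\log n)^{3/2}$.

\emph{(ii) A noise estimate is necessary.} The lower bound for the term $\eta\log n$ holds even for routers that read every score.

\emph{(iii) Separation still helps.} Part (b) is at most $2\kappa(1+\chi)e^{-\lfloor L/6\rfloor^2d^2/4}$, by \eqref{eq:union} below. It does not need (A2) and has no term in $\beta$.

\subsection{Explicit constants and attention-output error}

\begin{proposition}[prefix router]\label{prop:prefix}
With $\hat\tau=\tau$, the prefix router satisfies, on every score array,
\[
\Reg\le\kappa\,\frac{\log(n-m)}{e\,l}.
\]
The constant is optimal. Let $n\to\infty$ with $\rho\ge2$ fixed, $n\ge2m$, $\min(k,l)/\log n\to\infty$ and $\log l=o(\log n)$. Then every deterministic router reading at most $l$ fixed ranks beyond $m$ has worst-case regret at least $(1-o(1))\kappa\log n/(el)$.
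\end{proposition}

\textbf{Read.} Take $k=33$, $\rho=2$ and $\kappa=0.4$, the operating point of \citet{rossi}, where \eqref{eq:old} certifies $40$ percentage points. With $l=32$, the proposition certifies $2.9$ points at $32$K context ($n=512$) and $3.5$ points at $128$K ($n=2048$). Ties are allowed.

For the last result, take one query row per tile and let $e^{\mu_i}$ be the total unnormalised softmax weight of block $i$. The \emph{output loss} of a kept set is the largest distance between the dense and sparse attention outputs, over value vectors of norm at most $1$. Define regret as before, with expected output loss in place of identification error.

\begin{proposition}[output regret]\label{prop:output}
For known $\tau$ and every $l\ge1$, there is a $3l$-rank router whose output regret is at most $6\kappa\log n/(el)$ on every score array.
\end{proposition}

\subsection{Limitations}

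\begin{enumerate}
\item \textbf{Model.} The guarantees are within the independent Gaussian model of \citet{rossi}. We report no language-model experiments or timings.
\item \textbf{Fixed ranks.} The lower bounds in terms of $L$ and $l$ concern ranks chosen in advance. Adaptive choices may do better. With every score and the exact $\tau$, one can in principle compute the optimal trigger.
\item \textbf{Constants.} The constant in Theorem~\ref{thm:minimax}(a) is large. Proposition~\ref{prop:prefix} is the statement to use numerically.
\end{enumerate}

\section*{Conclusion}

The cutoff margin is a better trigger than previously proved when scores are separated, and has essentially no worst-case guarantee when they are not. Reading geometrically spaced ranks removes both the spacing and the spread assumption. The resulting regret is optimal, up to constants, in the number of ranks read and in the accuracy of the noise estimate. Adaptive rank selection and dependent noise are natural next questions.

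\appendix

\section{From value error to regret}\label{app:transfer}

\begin{observation}\label{obs:transfer}
(i) If a router triggers the $K$ largest estimates $\hat V_t$, and all errors $V_t-\hat V_t$ lie in one interval of length $w$, then $\Reg\le\kappa w$.

(ii) Suppose two score vectors agree on the ranks a router reads and their values differ by $w$. Then some array made of these vectors gives $\EE\Reg\ge\kappa w/2$. If the router is deterministic, some such array gives $\Reg\ge\kappa w$.
\end{observation}

\begin{proof}
(i) Pair the missed optimal tiles $t$ with the wrongly triggered tiles $t'$. There are at most $D$ pairs. Each has $\hat V_t\le\hat V_{t'}$, and hence $V_t-V_{t'}\le w$.

(ii) The law of the triggered set is the same on all such arrays. For a deterministic router, give the higher value exactly to the untriggered tiles. In general, give it to the $K$ tiles least likely to be triggered. In expectation at most $K^2/T$ of these are triggered, so $\EE\Reg\ge wK(T-K)/T^2\ge\kappa w/2$.
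\end{proof}

If the estimates carry additional errors $e_t$, the pairing in (i) adds at most $T^{-1}\sum_t|e_t|$. An average of $B$ independent indicators has $\EE|e_t|\le1/(2\sqrt B)$, which proves the claim in Section~\ref{sec:method}.

From now on we rescale to $\tau=1$ unless stated otherwise.

\section{The sharp bound for the cutoff margin}

For $x,y\ge0$ we have $\bar V(x+y)\le\bar V(x)e^{-y^2/4}$. A union bound, as in \citet{rossi}, gives
\begin{equation}\label{eq:union}
\bar V(x)\le U_d(x)\le(1+\chi)\bar V(x)\le\tfrac12(1+\chi)e^{-x^2/4}\qquad(x\ge0).
\end{equation}

\begin{lemma}[localisation]\label{lem:loc}
Under (A1), a tile with gap $x$ satisfies
\[
\bigl[\bar V(x)-U_d((m-k)d)\bigr]_+\le V(s)\le U_d(x).
\]
For $d>0$ and $x\ge0$ we have $U_d(x)-\bar V(x)\le\delta(d)$. As $d\to\infty$, $U_d(0)-\frac12\sim\frac{3\sqrt3}{2\pi d^2}e^{-d^2/3}$.
\end{lemma}

\begin{proof}
\emph{Value bounds.} The event $S^*\ne[k]$ occurs exactly when some block $k+1+j$ beats some block $k-i$, with $i,j\ge0$. Their scores differ by at least $x+(i+j)d$, with equality at $i=j=0$. Thus $\bar V(x)\le\Err_k\le U_d(x)$. If $S^*\not\subseteq[m]$, some block $m+1+j$ beats some block $k-i$, across a score difference of at least $(m-k+i+j)d$. Thus $\Err_m\le U_d((m-k)d)$. Finally, $V\ge0$ because $[k]\subseteq[m]$.

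\emph{The remainder.} Write $A_{ij}=A_{ij}(x)$. By symmetry, $A_{01}\setminus A_{00}$ and $A_{10}\setminus A_{00}$ have the same probability. It equals $\EE f(x+Z_0)$, where $f(u)=\Phi(u)\Phi(-u-d)$. The function $f$ is log-concave and symmetric about $-d/2$, and Gaussian convolution preserves both properties. So on $x\ge0$ the sum of the two probabilities is largest at $x=0$, where it equals
\[
p(d)=\PP\bigl(Z'_1-d>\max(Z_0,Z'_0)\bigr).
\]
Put $a=\sqrt{2/3}\,d$. The variables $(2Z'_1-Z_0-Z'_0)/\sqrt6$ and $X=(Z_0-Z'_0)/\sqrt2$ are independent standard normals. Therefore
\[
p(d)=\EE\,\Phi\Bigl(-a-\frac{|X|}{\sqrt3}\Bigr)
=\frac{2\sqrt3}{a}\int_0^\infty\phi\Bigl(\frac{\sqrt3z}{a}\Bigr)\Phi\Bigl(-a-\frac za\Bigr)\,dz.
\]
By Mills' ratio, the integrand is at most $\phi(0)\phi(a)e^{-z}/a$, and is asymptotic to this for each fixed $z$. Hence
\[
p(d)\le\frac{2\sqrt3\,\phi(0)\phi(a)}{a^2}=\frac{3\sqrt3}{2\pi d^2}e^{-d^2/3},
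\]
with asymptotic equality by dominated convergence. The events with $i+j\ge2$ have total probability at most $\sum_{j\ge2}(j+1)\bar V(jd)$, which gives the bound $\delta(d)$.

For the reverse direction, $(A_{01}\cap A_{10})\setminus A_{00}\subseteq A_{11}$. So $U_d(0)-\frac12\ge p(d)-\bar V(2d)$, and $\bar V(2d)\le e^{-d^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
\emph{Part (a).} We use the pairing argument of \citet{rossi}. By (A2), triggered tiles have gap at most $x_+$ and untriggered tiles have gap at least $x_-$. By Lemma~\ref{lem:loc}, each of the at most $D$ exchanges with an optimal set gains at most $C^\sharp$. Since $C^\sharp\ge0$, we get $\Reg\le\kappa C^\sharp$. The bound involving $\delta(d)$ also follows from the lemma.

By \eqref{eq:union}, $C^\sharp\le U_d(x_-)\le\min\{1,(1+\chi)/2\}$, and
\[
C^\sharp\le\bar V(x_-)-\bar V(x_+)+\frac{\bar\varepsilon}{2}
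\le\frac{x_+-x_-}{\sqrt2}\,\phi\Bigl(\frac{x_-}{\sqrt2}\Bigr)+\frac{\bar\varepsilon}{2}.
\]
Thus $C^\sharp\le C_q$.

\emph{Part (b).} Take $\iota>0$ small and $B$ large. In each tile below, the top spacing $s_1-s_2$ is chosen to give the stated spread. All spacings not otherwise specified equal $B$.
\begin{itemize}
\item There are $D$ \emph{high} tiles with gap $x_-+\iota$, spread $(1-\beta)B^2$, and $s_i-s_{i+1}=d$ for $2\le i<m$, $i\ne k$.
\item There are $D$ \emph{low} tiles with gap $x_+$ and spread $(1+\beta)B^2$.
\item The other $T-2D$ tiles have spread $B^2$. Their gap is $\gamma$ if $K>D$, and $\gamma+1$ otherwise.
\end{itemize}
The top spacings tend to infinity with $B$, so (A1) and (A2) hold for large $B$, with $\bar r=B^2$. Exactly $K$ tiles have margin $\gamma/B^2$, and the rest have larger margins. So the boundary scale is $\gamma$, all low tiles are triggered, and no high tile is. Hence $\Reg\ge\kappa(V_{\rm high}-V_{\rm low})$.

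As $B\to\infty$ and $\iota\to0$, we have $V_{\rm low}\to\bar V(x_+)$ and
\[
V_{\rm high}\to\PP\Bigl(\bigcup_{i<k-1,\ j<m-k}A_{ij}(x_-)\Bigr)\ge U_d(x_-)-U_d((k-1)d)-U_d((m-k)d).
\]
Since $m-k\ge k-1$, the lower bound follows. For $k\ge3$, \eqref{eq:union} gives $U_d((k-1)d)=O(e^{-d^2})$. The asymptotic formula then follows from part (a) and Lemma~\ref{lem:loc}.

\emph{Part (c).} Use the same array, but tie ranks $2,\dots,n$ in the low tiles. In the limit, exchangeability gives
\[
V_{\rm high}=1-\binom{m-1}{k-1}^{-1}\ge1-2^{1-k},\qquad
V_{\rm low}\le\binom{m-1}{k-1}\Big/\binom{n-1}{k-1}\le2^{1-k}.\qedhere
\]
\end{proof}

\begin{remark}[other functions of the same three scores]
When $\beta=\iota=0$, the high and low tiles can be translated to agree at ranks $1,k,k+1$. By Observation~\ref{obs:transfer}(ii), the same lower bounds then hold for every deterministic router reading only those ranks.
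\end{remark}

\section{Upper bounds for the ladder routers}

We use two published results.
\begin{itemize}
\item \textbf{Nazarov's inequality} \citep[Theorem~1]{cck}. If $X_1,\dots,X_N$ are jointly Gaussian with unit variances and arbitrary means, then $\max_iX_i$ lies in any given interval of length $w$ with probability at most $w(\sqrt{2\log N}+2)$. We write $\Lambda=\sqrt{2\log n}+2$.
\item \textbf{Darroch's theorem} \citep{darroch}. A sum of independent Bernoulli variables is unimodal, with a mode within distance $1$ of its mean.
\end{itemize}

\subsection{Sums and maxima}

\begin{lemma}[ladder rounding]\label{lem:ladder}
Let a group of scores, listed in nonincreasing order, be rounded downward along a ladder of ratio $R$.

(i) For every nondecreasing $f:[-\infty,\infty)\to[0,\infty)$,
\[
\sum_if(\tilde s_i)\le\sum_if(s_i)\le R\sum_if(\tilde s_i).
\]

(ii) Add iid noise with a continuous, strictly positive distribution function $F$. The maxima $M$ and $\tilde M$ before and after rounding satisfy, for all $y$,
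\[
0\le\PP(\tilde M\le y)-\PP(M\le y)\le(\log R)/e.
\]
\end{lemma}

\begin{proof}
(i) The first inequality holds term by term. If exactly $c\ge1$ of the $f(s_i)$ exceed $z$, then \eqref{eq:rung} shows that at least $c/R$ of the $f(\tilde s_i)$ do. Integrate over $z>0$.

(ii) Apply (i) to $f(s)=-\log F(y-s)$. With $u=\PP(\tilde M\le y)$, it gives $u^R\le\PP(M\le y)\le u$. Finally,
\[
u-u^R=\int_1^Ru^r\log(1/u)\,dr\le\int_1^R\frac{dr}{er}.\qedhere
\]
\end{proof}

By reflection, (i) holds on $G_1$ for nonincreasing $f$, and (ii) holds for the upper tail of the minimum relevance in $G_1$.

\subsection{The \texorpdfstring{$k$}{k}-th largest relevance}

For a nonincreasing vector $p\in[0,1]^m$, let $S=\sum_i\xi_i$ with independent $\xi_i\sim\mathrm{Bernoulli}(p_i)$. Define
\[
\Psi(p)=\PP(S\ge k),\qquad a=\sum_{i\le k}(1-p_i),\qquad b=\sum_{i>k}p_i,\qquad v=\sum_ip_i(1-p_i),
\]
and $w(p)=a+b$. The partial derivatives of $\Psi$ are $\psi_i=\PP(S-\xi_i=k-1)$.

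\begin{lemma}[derivative bounds]\label{lem:deriv}
We have $v\ge\frac12\min(a,b)$. For every $i$,
\[
|a-b|\,\psi_i\le2,\qquad v\,|\psi_i-\PP(S=k)|\le2.
\]
\end{lemma}

\begin{proof}
If $p_k\ge1/2$ then $v\ge a/2$. Otherwise $v\ge b/2$.

The mean of $S-\xi_i$ is $k-a+b-p_i$, which is at distance at least $|a-b|-1$ from $k-1$. Let $z$ be the distance from $k-1$ to the mode given by Darroch's theorem. Then $|a-b|\le z+2$, while unimodality gives $\psi_i\le1/(z+1)$. This proves the first displayed bound.

For the second, let $v_i=v-p_i(1-p_i)$. The characteristic function of $S-\xi_i$ has modulus at most $e^{-v_i(1-\cos t)}\le e^{-2v_it^2/\pi^2}$ for $|t|\le\pi$. Conditioning on $\xi_i$ and using Fourier inversion,
\[
|\psi_i-\PP(S=k)|\le|\PP(S-\xi_i=k-1)-\PP(S-\xi_i=k)|
\le\frac1{2\pi}\int_{-\pi}^{\pi}|t|e^{-2v_it^2/\pi^2}dt\le\frac{\pi}{4v_i}.
\]
The left side is also at most $1$, and $v\le v_i+1/4$. So its product with $v$ is at most $(\pi+1)/4<2$.
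\end{proof}

\begin{lemma}[a small shift absorbs the rounding]\label{lem:levy}
Let $s,s'\in[-\infty,\infty]^m$ be nonincreasing, and put $p_i(y)=\Phi(s_i-y)$ and $p'_i(y)=\Phi(s'_i-y)$. If $0\le\epsilon\le1/16$ and $\|p'(y)-p(y)\|_1\le\epsilon\,w(p(y))$, then
\[
\Psi(p'(y+32\epsilon))\le\Psi(p(y))+64\epsilon.
\]
\end{lemma}

\begin{proof}
Write $p=p(y)$, and let $a,b,w$ be evaluated at $p$. The function $u\mapsto\Psi(p'(y+u))$ is nonincreasing, so it suffices to prove the bound for some shift $u\in[0,32\epsilon]$. The case $w=0$ is immediate.

\emph{Case 1: $\min(a,b)<w/4$.} Then $|a-b|>w/2$. Along the segment from $p$ to $p'(y)$ this quantity changes by at most $\epsilon w$, so it stays above $w/4$. Lemma~\ref{lem:deriv} gives $\psi_i\le8/w$ on the segment. Hence $\Psi(p'(y))\le\Psi(p)+8\epsilon$.

\emph{Case 2: $\min(a,b)\ge w/4$.} By Lemma~\ref{lem:deriv}, every nonincreasing probability vector within $\ell_1$ distance $2\epsilon w\le w/8$ of $p$ has $v\ge w/16$. Let
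\[
u^*=\inf\Bigl\{u\ge0:\sum_ip'_i(y+u)\le\sum_ip_i\Bigr\}.
\]
All coordinates of $p'(y+u)$ are nonincreasing in $u$. So for finite $u\in[0,u^*]$,
\[
\|p'(y+u)-p'(y)\|_1=\sum_i\bigl(p'_i(y)-p'_i(y+u)\bigr)\le\epsilon w,
\]
and $p'(y+u)$ is within $2\epsilon w$ of $p$. Now $\Phi(x)\Phi(-x)\le\frac12e^{-x^2/2}\le2\phi(x)$. Thus on this range $\sum_ip'_i(y+u)$ decreases at rate at least $v/2\ge w/32$. It follows that $u^*\le32\epsilon$.

Put $p''=p'(y+u^*)$. Since $\sum_i(p''_i-p_i)\le0$, the derivative of $\Psi$ along the segment from $p$ to $p''$ satisfies
\[
\sum_i(p''_i-p_i)\psi_i\le\sum_i(p''_i-p_i)\bigl(\psi_i-\PP(S=k)\bigr)\le2\epsilon w\cdot\frac{32}{w}=64\epsilon,
\]
by Lemma~\ref{lem:deriv}. Integrating along the segment finishes the proof.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
\emph{Rounding.} Let $M_1$ be the minimum relevance in $G_1$, and let $M_2,M_3$ be the maxima in $G_2,G_3$. Let $Y$ be the $k$-th largest relevance in $[m]$. Tildes denote the same variables for $\tilde s$. Then
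\begin{equation}\label{eq:events}
1-\Err_k=\PP\bigl(M_1>\max(M_2,M_3)\bigr),\qquad1-\Err_m=\PP(Y>M_3).
\end{equation}
The variables within each event are independent. The three ladder ratios satisfy $\log R_i\le(\log n)/h$. Condition on the other variables and apply Lemma~\ref{lem:ladder}(ii): replacing one $M_i$ by $\tilde M_i$ changes either probability by at most $\log n/(eh)$.

It remains to replace $Y$. Let $R=\max(R_1,R_2)$, so that $\log R\le\log_+(m/h)/h$. Put $\epsilon=R-1$, and suppose first that $\epsilon\le1/16$. For $i\le m$ let $p_i=\Phi(s_i-y)$ and $\tilde p_i=\Phi(\tilde s_i-y)$. Then $\tilde p_i\ge p_i$ on $G_1$ and $\tilde p_i\le p_i$ on $G_2$. By Lemma~\ref{lem:ladder}(i),
\[
\|p-\tilde p\|_1=w(p)-w(\tilde p)\le\epsilon\,w(\tilde p)\le\epsilon\,w(p).
\]
So Lemma~\ref{lem:levy} applies in both directions, at every $y$. Since $\Psi(p)=\PP(Y>y)$, it gives
\[
\PP(\tilde Y>M_3)\le\PP(Y>M_3-32\epsilon)+64\epsilon\le\PP(Y>M_3)+32\epsilon\Lambda+64\epsilon,
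\]
where the last step is Nazarov's inequality. The same holds with $Y$ and $\tilde Y$ exchanged. As $\Lambda\ge2$ and $\epsilon\le2\log R$, the change is at most $128\Lambda\log R$. If $\epsilon>1/16$, this bound exceeds $1$ and holds trivially. Altogether,
\begin{equation}\label{eq:round}
|V(s)-V(\tilde s)|\le\frac{4\log n}{eh}+\frac{128\Lambda\log_+(m/h)}{h}.
\end{equation}
By scaling, this holds at every noise level, in particular at $\hat\tau$.

\emph{Noise scale.} Couple $s+Z$ with $s+\hat\tau Z$, where $|\hat\tau-1|\le\eta$. With probability at least $1-1/n$, all $|Z_i|\le2\sqrt{\log n}$. On that event each order statistic moves by at most $2\eta\sqrt{\log n}$.

For $j\in\{k,m\}$, the event $S^*\subseteq[j]$ compares the $k$-th largest relevance in $[j]$ with the independent maximum outside $[j]$. The comparison can then change only if the two are within $4\eta\sqrt{\log n}$ of each other. By Nazarov's inequality,
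\begin{equation}\label{eq:scale}
|V_1(s)-V_{\hat\tau}(s)|\le16\eta\Lambda\sqrt{\log n}+2/n.
\end{equation}

Now $h\ge L/12$, $\log_+(m/h)\le\log_+(k/L)+\log(12\rho)$ and $1/n\le1/L$. Add \eqref{eq:round} and \eqref{eq:scale}, apply Observation~\ref{obs:transfer}(i), and use $\Reg\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
All ranks in $(k-h,k+h]\cap[n]$ are read. Couple $s$ and $\tilde s$ through the same noise. By (A1), outside an event of probability at most $2U_d(hd)$, two statements hold under $s$: every block of rank at most $k-h$ beats all blocks outside $[k]$, and every block of rank greater than $k+h$ loses to all of $[k]$. Rounding preserves both statements.

Under either vector, the former blocks therefore lie in $S^*$ and the latter do not. The remaining blocks have unchanged relevances, so $S^*$ is unchanged. Thus $|V(s)-V(\tilde s)|\le2U_d(hd)$, and Observation~\ref{obs:transfer}(i) applies.
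\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:prefix}]
Let $H$ be the event that the $k$ most relevant blocks within $[m]$ are not $[k]$. Then $V(s)=\PP(H,\,M_3<Y)$. The pair $(H,Y)$ is independent of $M_3$ and is unaffected by rounding $G_3$. Lemma~\ref{lem:ladder}(ii) gives
\[
0\le V(\tilde s)-V(s)\le\frac{\log(n-m)}{el}.
\]
Apply Observation~\ref{obs:transfer}(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:output}]
Let $\alpha$ be the dropped softmax mass. The dense and sparse outputs differ by $\alpha$ times the difference between the weighted means of the dropped and kept values. So the output loss is $2\alpha$, attained by opposite unit vectors. The expansion value is twice the expected softmax mass of $G_2$.

Add independent standard Gumbel variables to the $\mu_i$. By the Gumbel-max identity \citep{yellott}, block $i$ is then the largest with conditional probability $e^{\mu_i}/\sum_je^{\mu_j}$. The value is therefore $2\PP(M'_2>\max(M'_1,M'_3))$, where $M'_i$ is the perturbed maximum in $G_i$.

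List each of the three groups in nonincreasing order of score, round it downward along its $(1,l)$-ladder, and trigger on the rounded value. Lemma~\ref{lem:ladder}(ii) applies to Gaussian plus Gumbel noise. Each group changes the probability by at most $\log n/(el)$, with a sign depending only on the group. So the value errors lie in one interval of length $6\log n/(el)$, and Observation~\ref{obs:transfer}(i) applies.
\end{proof}

\section{Matching lower bounds}

\subsection{Setting and standard estimates}

Here $n$ is large, $\theta=(\log n)^{-1/2}$, and $c>0$ depends only on $\rho$ and may change from line to line. Scores $\pm\infty$ stand for $\pm B$, with one common $B\to\infty$. The values converge in this limit, so finite arrays give the same bounds up to an arbitrarily small loss.

\begin{lemma}[an unread interval]\label{lem:gap}
Mark at most $L$ integers. Let $1\le\alpha<\alpha'$ be integers with $\log(\alpha'/\alpha)>L/\alpha$. There are integers $\alpha\le a<b\le\alpha'$ such that $(a,b]$ contains no marked integer and
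\[
\log\frac ba\ge\frac{\log(\alpha'/\alpha)-L/\alpha}{L+1}.
\]
\end{lemma}

\begin{proof}
Give each integer $j\in(\alpha,\alpha']$ the weight $\log(j/(j-1))\le1/\alpha$. The unmarked integers have total weight at least $\log(\alpha'/\alpha)-L/\alpha$ and form at most $L+1$ runs. Take the heaviest run.
\end{proof}

Let $W_N$ be the maximum of $N$ independent standard normals, and define $u_N$ by $N\Phi(-u_N)=1$. Mills' ratio gives $u_N\sim\sqrt{2\log N}$. It also shows that $N\Phi(-u_N-z/u_N)$ and $N\phi(u_N+z/u_N)/u_N$ tend to $e^{-z}$, locally uniformly in $z$. So the distribution function and density of $u_N(W_N-u_N)$ converge locally uniformly to those of the Gumbel law.

Let $Y^\circ$ be the $k$-th largest of $m$ further independent standard normals, and put $y_\rho=\Phi^{-1}(1-1/\rho)$. Since $\Phi(-Y^\circ)\sim\mathrm{Beta}(k,m-k+1)$, Chebyshev's inequality gives $Y^\circ-y_\rho=O_{\PP}(k^{-1/2})$. For $\sqrt n\le N\le n$ and $k\ge\log n$ we obtain two facts.
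\begin{itemize}[leftmargin=3em]
\item[\textbf{(F1)}] For each fixed $A$ there is $c_A>0$ such that, whenever $|z-u_N|\le A\theta$, we have $c_A\le\Phi(z)^N\le1-c_A$ and the density of $W_N$ at $z$ is at least $c_A/\theta$.
\item[\textbf{(F2)}] For some $A=A(\rho)$, each of the events $|W_N-u_N|\le A\theta$ and $|Y^\circ-y_\rho|\le A\theta$ has probability at least $0.9$.
\end{itemize}

For $x>0$, let $s(N,x)$ consist of $m$ zeros, then $N$ copies of $-x$, then $-\infty$. Among the first $m$ blocks, the identity of the top $k$ is uniform and independent of the order statistics. With $\omega=1-1/\binom mk\ge5/6$, this gives
\begin{equation}\label{eq:family}
V_\tau(s(N,x))=\omega\,\PP(W_N-Y^\circ<x/\tau)=\omega\,\EE\,\Phi(Y^\circ+x/\tau)^N.
\end{equation}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(c)]
Fix the router and its rank set $J$. It suffices to force each of the three terms of $\Gamma$, capped at $1$, separately. In Steps 1 and 2 we take $\hat\tau=\tau=1$.

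\emph{Step 1: the term $(\log n)/L$.} Mark $j$ if $m+j\in J$. Apply Lemma~\ref{lem:gap} with $\alpha=\lceil\sqrt n\rceil$ and $\alpha'=n-m\ge n/2$. It gives $\log(b/a)\ge c(\log n)/L$.

Set $x=u_a-y_\rho>0$. The vectors $s(a,x)$ and $s(b,x)$ agree on $J$. By \eqref{eq:family},
\begin{equation}\label{eq:taildiff}
V(s(a,x))-V(s(b,x))=\omega\,\EE\bigl[\zeta-\zeta^{b/a}\bigr],\qquad\zeta=\Phi(Y^\circ+x)^a.
\end{equation}
By (F1) and (F2), $\zeta\in[c,1-c]$ with probability at least $0.9$. So the difference is at least $c\min\{1,b/a-1\}\ge c\min\{1,(\log n)/L\}$. Apply Observation~\ref{obs:transfer}(ii).

\emph{Step 2: the term $\sqrt{\log n}\,\log_+(k/L)/L$.} Put $\nu=\log(k/L)$. We may assume $\nu\ge\sqrt{\log n}$, since otherwise Step 1 suffices. Mark $j$ if $k+1-j\in J$. Apply Lemma~\ref{lem:gap} with $\alpha=L\lceil\log n\rceil$ and $\alpha'=k$. For large $n$ it gives $\log(b/a)\ge c\nu/L$, with $a\ge\theta^{-2}$. Replace $b$ by $\min(b,a+\lfloor\theta a\rfloor)$. Then
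\begin{equation}\label{eq:ba}
c\min\{\nu/L,\theta\}\le(b-a)/a\le\theta.
\end{equation}

Let $N=n-k-a$, and note that $k+a\le m\le n/2$. For $a\le j\le b$ define
\[
s^{(j)}=\bigl(\underbrace{+\infty,\dots,+\infty}_{k-j},\ \underbrace{0,\dots,0}_{j+a},\ \underbrace{-u_N,\dots,-u_N}_{N}\bigr).
\]
These vectors agree on $J$. Couple them through the same noise. Let $Y_j$ be the $j$-th largest relevance among the zero-score blocks of $s^{(j)}$. It is also the $(a+1)$-th smallest, so it is nonincreasing in $j$. Let $M$ be the maximum relevance among the last $N$ blocks.

If $S^*\subseteq[m]$ under $s^{(b)}$, the same holds under $s^{(a)}$, which only raises scores within $[m]$. Suppose now that $Y_b<M<Y_a$ and that $M$ is attained outside $[m]$. Then $S^*\subseteq[m]$ holds under $s^{(a)}$ and fails under $s^{(b)}$. The location of $M$ is independent of $(M,Y_a,Y_b)$ and lies outside $[m]$ with probability $(n-m)/N\ge1/2$. Also $1-\Err_k(s^{(a)})\le1/\binom{2a}a\le2^{-a}$. Therefore
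\begin{equation}\label{eq:middiff}
V(s^{(a)})-V(s^{(b)})\ge\tfrac12\PP(Y_b<M<Y_a)-2^{-a}.
\end{equation}

For $a\le j<b$, counting the variables below $y$ gives
\[
\PP(Y_{j+1}<y<Y_j)=\binom{j+a}{a}\Phi(y)^{a+1}\Phi(-y)^j.
\]
By (F1), the density of $M$ is at least $c/\theta$ wherever $|\Phi(y)-\frac12|\le2\theta$. Substituting $u=\Phi(y)$ and using $\phi\le1$,
\[
\PP(Y_{j+1}<M<Y_j)\ge\frac c\theta\cdot\frac{a+1}{(a+j+1)(a+j+2)}\,\PP\bigl(|X_j-\tfrac12|\le2\theta\bigr),
\]
where $X_j\sim\mathrm{Beta}(a+2,j+1)$. By \eqref{eq:ba} and $\theta a\ge1$, the mean of $X_j$ is within $\theta/4$ of $1/2$. Its variance is at most $1/(8a)\le\theta^2/8$. By Chebyshev's inequality the last probability is at least $7/8$.

As $j<2a$, each term is at least $c/(a\theta)$. Summing over $j$ gives $\PP(Y_b<M<Y_a)\ge c(b-a)/(a\theta)$. The term $2^{-a}$ in \eqref{eq:middiff} is negligible in comparison, because $b-a\ge1$ and $a\ge\log n$. By \eqref{eq:ba}, the two values differ by at least $c\min\{1,\nu\sqrt{\log n}/L\}$. Apply Observation~\ref{obs:transfer}(ii).

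\emph{Step 3: the term $\eta\log n$.} Let $N=n-m$ and $\Xi=W_N-Y^\circ$. Choose $x$ with $\omega\,\PP(\Xi<x)=1/2$. Then $\PP(\Xi<x)\in[0.5,0.6]$, so (F2) gives $|x-(u_N-y_\rho)|\le2A\theta$. In particular $x\ge1/\theta$ for large $n$.

Conditioning on $Y^\circ$ and using (F1) and (F2), the density of $\Xi$ is at least $c/\theta$ on $[x-\theta,x+\theta]$. Take $\hat\tau=1$ and $\tau_\pm=1/(1\pm\eta)$. By \eqref{eq:family},
\[
\pm\bigl(V_{\tau_\pm}(s(N,x))-\tfrac12\bigr)\ge\frac c\theta\min\{\theta,\eta x\}\ge c\min\{1,\eta\log n\}=:w.
\]

Give $D$ tiles the vector $s(N,x)$. Give the other $T-D$ tiles the vector that is $+\infty$ before rank $k$, zero at ranks $k$ and $k+1$, and $-\infty$ afterwards. Its value is $1/2$ at both noise levels. The router has the same input under $\tau_+$ and $\tau_-$. Let $z$ be the expected number of the first $D$ tiles that it triggers.

Since $D\le K\le T-D$, an optimal set contains all of these tiles under $\tau_+$ and none under $\tau_-$. The two expected regrets are at least $(D-z)w/T$ and $zw/T$. One of them is at least $\kappa w/2$.
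\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:prefix}]
Mark $j$ if rank $m+j$ is read, and apply Lemma~\ref{lem:gap} with $\alpha=l$ and $\alpha'=n-m$. It gives $b/a\ge1+\lambda$, where $\lambda\sim(\log n)/l\to0$.

Choose $x$ with $\Phi(y_\rho+x)^a=1/e$. Then $x>0$ eventually, because $a\ge l\to\infty$. By Nazarov's inequality, $\Phi^a$ is $\Lambda$-Lipschitz. Since $k/\log n\to\infty$, the variable $\zeta$ in \eqref{eq:taildiff} tends to $1/e$ in probability.

Hence $(\zeta-\zeta^{1+\lambda})/\lambda\to1/e$ in probability. This variable is nonnegative and $\omega\to1$, so the value difference in \eqref{eq:taildiff} is at least $(1-o(1))\lambda/e$. The deterministic case of Observation~\ref{obs:transfer}(ii) completes the proof.
\end{proof}

\end{document}
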